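# DraftFlow: Exact transport plans for multi-draft speculative decoding under arbitrary ground costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn et al. [2023] optimize a family of sequential transport plans for speculative decoding with $k$ i.i.d. drafts and the membership cost. We compute a plan that is exactly optimal among all couplings, for every cost of the form $\min_i d(x_i,y)$. The running time is almost linear in the size of a graph describing $d$, and polynomial in $k$ and the bit length of the input numbers. This covers token-dependent rewards and the accepted length of entire draft sequences.

## 1 Introduction

An autoregressive language model needs one forward pass for each token it generates. Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] lowers this cost without changing the output distribution: a small model writes drafts, and the large model checks them in parallel.

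Sun et al. [2023] showed that checking $k$ drafts is an optimal transport problem. Written as a linear program, it has size exponential in $k$. Fast methods for it, including that of Ahn et al. [2023], are tailored to the *membership cost*, which records whether the next token appears among the drafts. That cost is a proxy. Some tokens are worth more than others, and the quantity of real interest is the length of the accepted prefix.

**Computational model.** The draft distribution $p$ and the target distribution $q$ are given explicitly, with all probabilities multiples of $1/N$. The cost is described by a graph with $m$ edges (Definition 2). The number $N$ and all edge lengths are integers at most $2^b$. We count bit operations and allow fair coin tosses.

In this work we show that, for **any ground cost**, an **exactly optimal** plan for $k$ i.i.d. drafts can be computed in time $m^{1+o(1)}\mathrm{poly}(k,b)$ (Theorem 4). The dependence on $m$ matches the best known bound for a single draft. The new ingredient is a sparse flow network that captures, within a factor of two, every feasible change to the distribution of the selected draft (Theorem 2).

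## 2 Preliminaries: multiple drafts and optimal transport

### 2.1 Speculative sampling with multiple drafts

Fix a context, and let $\Omega$ be the vocabulary. One round of decoding has three steps.

1. *Drafting.* The small model draws $X_1,\dots,X_k$ independently from $p$. A draft may be a token or a sequence of tokens.
2. *Scoring.* The large model supplies the target distribution $q$.
3. *Validation.* A randomized rule outputs $Y\sim q$, as close as possible to one of the drafts.

Let $\Omega_p$ and $\Omega_q$ be the supports of $p$ and $q$, and put $V:=|\Omega_p|$. We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. For a vector $s$ we write $s(H):=\sum_{x\in H}s_x$, and for a number $t$ we write $t_+:=\max\{t,0\}$.

### 2.2 The transport problem for a general cost

**Definition 1** (Nearest-draft transport). For a ground cost $d:\Omega_p\times\Omega_q\to\mathbb Z_{\ge0}$, let

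$$\mathsf{OT}_k(d):=\min_{\pi\in\Pi(p^{\otimes k},q)}\ \mathbb E_\pi\Big[\min_{1\le i\le k}d(X_i,Y)\Big].$$

**Definition 2** (Cost graph). A cost graph for $d$ is a directed graph $G$ with nonnegative integer edge lengths and no isolated nodes. It contains disjoint copies of $\Omega_p$ and $\Omega_q$, and $d(x,y)$ is the distance from $x$ to $y$. Its number of edges is $m$, so $m\ge V$.

Three cases are of particular interest.

- **Weighted membership.** Let $d(x,y)=w(y)\mathbb 1\{x\ne y\}$. Join each $x\in\Omega_p$ at length $0$ to a hub, and to its own copy in $\Omega_q$ if there is one. Join the hub to each $y$ at length $w(y)$. Then $m\le3|\Omega|$. The choice $w\equiv1$ is the membership problem $\mathsf{OTM}_k$.
- **Accepted length.** Drafts are sequences of length $\ell$, and $d(x,y)$ is $\ell$ minus the length of the longest common prefix. Use the prefix tree, with length $0$ toward the root and length $1$ away from it. Then $m$ is proportional to the size of the tree, and $\ell-\mathsf{OT}_k(d)$ is the largest possible expected accepted length.
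- **Any cost matrix.** The complete bipartite graph gives $m=|\Omega_p||\Omega_q|$.

### 2.3 The sequential plans of Ahn et al. [2023] and later work

The plans of Ahn et al. [2023] test the drafts in order. Draft $x_i$ is accepted with probability $\alpha_iq(x_i)/p(x_i)$ if it lies in a set $\Omega_i$, and with probability one otherwise. Their Theorems 1 and 2 find the best $\alpha_i$'s for fixed sets by linear programming. Their Theorem 3 shows that repeatedly solving this program and shrinking the sets never raises the membership cost and stops within $k|\Omega|$ rounds. Their overall time bound is quadratic in $|\Omega|$.

They start from the plan $\mathsf{STr}_k$ of Sun et al. [2023]. One round gives $\mathsf{STr}_k^+$, and running to convergence gives $\mathsf{STr}_k^{++}$. They leave open whether these have a better worst-case ratio of acceptance probability to optimal acceptance probability. We note that they do not.

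**Proposition 1.** *For every $k$, the plans $\mathsf{STr}_k$, $\mathsf{STr}_k^+$ and $\mathsf{STr}_k^{++}$ have the same worst-case ratio over all finite vocabularies and all $p,q$ of full support.*

*Proof.* The argument is in Subsection A.4. □

The membership cost is now well understood. Khisti et al. [2025] split an optimal plan into the selection of one draft and a single-draft validation. Hu et al. [2025] compute the optimal value by sorting. Thomas and Pal [2025] approximate an optimal plan by convex minimization. Chen et al. [2026] find the best plan among all sequential ones. For accepted length, Thomas et al. [2026] formulate the multi-path linear program and turn to greedy approximations because of its size. Our subject is the exact solution for general $d$.

### 2.4 Two facts about flows

**Fact 1** [Gale, 1957]. *In a directed network with capacities in $[0,\infty]$, a vector $z$ on the nodes with sum zero is the net outflow of a feasible flow if and only if, for every node set $A$, the capacity leaving $A$ is at least $z(A)$.*

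**Fact 2** [Chen et al., 2022, van den Brand et al., 2023]. *Consider a feasible minimum-cost flow instance with $M$ edges, integer demands and capacities bounded by $K$, and integer costs bounded by $C$. An integral optimal flow can be found deterministically in time $M^{1+o(1)}\mathrm{polylog}(KC)$.*

## 3 A family of select-and-transport schemes

Suppose $Z$ is one of the drafts, chosen by any rule. Then $Z\in H$ whenever all drafts lie in $H$. The distribution of $Z$ therefore belongs to

$$\mathcal B:=\big\{\mu\in\mathbb R^{\Omega_p}:\ \mu(\Omega_p)=1,\ \ \mu(H)\ge p(H)^k\ \text{ for all }H\subseteq\Omega_p\big\}.$$

Our plans select a draft with a prescribed distribution $\mu\in\mathcal B$ and then transport it to $q$.

> **Algorithm 1** Select and transport
>
> **input:** drafts $X_1,\dots,X_k$, a distribution $\mu\in\mathcal B$, and a coupling $\gamma\in\Pi(\mu,q)$.
>
> 1. Number $\Omega_p$ as $1,\dots,V$ so that $\mu/p$ is nondecreasing. Put $P_j:=p(\{1,\dots,j\})$ and $M_j:=\mu(\{1,\dots,j\})$ for $0\le j\le V$.
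> 2. Draw $W$ uniformly from $[0,1]$. Compute the lower convex hull of the points $(P_j,\,M_j-WP_j^k)$.
> 3. Each pair $l<r$ of consecutive hull vertices defines a block $\{l+1,\dots,r\}$. Find the last block that contains a draft, and let $Z$ be the earliest draft in it.
>
> **output:** $Y\sim\gamma(\cdot\mid Z)$.

Even for two Bernoulli tokens, solving the membership problem one position at a time is suboptimal.

**Example 1** (Two Bernoulli tokens). Let $k=\ell=2$, let $p=\mathsf{Bern}(0.5)\otimes\mathsf{Bern}(0.5)$ and $q=\mathsf{Bern}(0.5)\otimes\mathsf{Bern}(0.75)$, and use the accepted-length cost. Output the earliest draft that ends in $1$, or $X_1$ if there is none. This output has distribution $q$, so $\mathsf{OT}_2(d)=0$.

Now take any plan that chooses the first output token $Y(1)$ from the first tokens of the drafts alone. With probability $1/2$ these tokens differ, and then at most one draft begins with $Y(1)$. So $(Y(1),1)$ is a draft with probability at most $\frac12\cdot\frac34+\frac12\cdot\frac12=\frac58$. Since $Y$ ends in $1$ with probability $\frac34$, the cost is at least $\frac18$. We return to this example in Subsection 4.3.

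### 3.1 Does the family contain an optimal plan?

**Theorem 1.** *For every $\mu\in\mathcal B$, the draft $Z$ in Algorithm 1 has distribution $\mu$, and hence $Y\sim q$. Moreover,*

$$\mathsf{OT}_k(d)=\min_{\mu\in\mathcal B}\ \min_{\gamma\in\Pi(\mu,q)}\mathbb E_\gamma\,d(Z,Y),\tag{1}$$

*and Algorithm 1 run with a minimizing pair is an optimal plan.*

*Proof.* The argument is in Subsection A.1. □

Theorem 1 is preparatory, and its structural content is known. The two-stage form follows Khisti et al. [2025]. That every $\mu\in\mathcal B$ is attainable is the theorem of Border [1991] on symmetric auctions. Attaining it by randomly pooling intervals, known as *ironing*, appears in Cai et al. [2011] and Kleiner et al. [2021]. We give a direct proof because we need a fast sampler.

### 3.2 How to choose $\mu$?

We first rescale (1) to integers. Put

$$a_x:=Np(x),\qquad U:=N^k,\qquad \Phi(n):=n^k,$$

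and

$$B:=U\mathcal B=\{s:\ s(\Omega_p)=U,\ \ s(H)\ge\Phi(a(H))\ \text{ for all }H\}.$$

For $s\in B$, let $T(s)$ be the least cost of an uncapacitated flow in $G$ with supply $s_x$ at each $x\in\Omega_p$ and demand $Uq(y)$ at each $y\in\Omega_q$. Averaging flows shows that $T$ is convex. By flow integrality, $T(s)$ is an integer when $s$ is integral. By path decomposition, $T(U\mu)/U$ equals the inner minimum in (1). Our problem is thus

$$\boxed{\,T^\star:=\min_{s\in B}T(s)=U\cdot\mathsf{OT}_k(d).\,}\tag{2}$$

The difficulty is that $B$ is defined by exponentially many constraints. The next theorem replaces them by a small network that depends on the current point.

**Theorem 2** (**A sparse network reaches halfway to every feasible point**). *Let $s\in B$ be integral. In time $V\cdot\mathrm{poly}(k,b)$ one can build a network $R_s$ on $\Omega_p$ and some auxiliary nodes. It has $O(Vkb)$ edges, whose capacities are infinite or integers at most $UN$. Let $\mathcal Z_s\subseteq\mathbb R^{\Omega_p}$ be the set of net outflows of feasible flows in $R_s$ that are conserved at the auxiliary nodes. Then:*

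*(i) $s-z\in B$ for every $z\in\mathcal Z_s$;*

*(ii) $(s-s')/2\in\mathcal Z_s$ for every $s'\in B$.*

*Proof.* The argument is in Subsection A.2. □

The idea is to write the slack $s(H)-\Phi(a(H))$ as a minimum, over one threshold $h$, of a sum of nonnegative terms. Because the terms are nonnegative, rounding them down to powers of two loses at most a factor of two, even on constraints that are nearly tight. After rounding, the term for each $x$ changes at only $O(kb)$ thresholds, and each change costs one edge.

### 3.3 Iterative scheme

> **Algorithm 2** Iterative supply refinement
>
> **input:** $p$, $q$, $k$ and a cost graph $G$. Set $s^{(0)}:=Up$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Attach $R_{s^{(t)}}$ to $G$ along $\Omega_p$, giving its edges cost zero.
> 2. Find an integral minimum-cost flow in the combined network, with supplies $s^{(t)}$ and demands $Uq$.
> 3. Let $z_x$ be the net flow from $x$ into $R_{s^{(t)}}$, and set $s^{(t+1)}:=s^{(t)}-z$.
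> 4. **if** $T(s^{(t+1)})=T(s^{(t)})$ **then output** $s^{(t+1)}$.

**Theorem 3.** *Every iterate of Algorithm 2 is an integral point of $B$, and*

$$T(s^{(t+1)})-T^\star\le\tfrac12\big(T(s^{(t)})-T^\star\big).\tag{3}$$

*The algorithm outputs an exact minimizer of (2) after $O(kb+\log m)$ rounds.*

*Proof.* The vector $s^{(0)}=N^{k-1}a$ is integral, and it lies in $B$ because $p(H)\ge p(H)^k$.

Suppose $s=s^{(t)}$ is an integral point of $B$. A feasible flow in the combined network is exactly a flow in $R_s$ with some net outflow $z\in\mathcal Z_s$, together with a flow in $G$ with supplies $s-z$. Hence

$$T(s^{(t+1)})=\min_{z\in\mathcal Z_s}T(s-z).$$

The new iterate is integral, and it lies in $B$ by Theorem 2(i).

Let $s^\star$ minimize (2). By Theorem 2(ii) we may take $z=(s-s^\star)/2$. Convexity gives

$$T(s^{(t+1)})\le T\Big(\frac{s+s^\star}2\Big)\le\frac{T(s)+T^\star}2,$$

which is (3). In particular, a round without progress certifies optimality.

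Ignore the stopping test for a moment. By (3), the integers $T(s^{(t)})$ converge to $T^\star$, so $T^\star$ is an integer. All distances in $G$ are at most $m2^b$, so the initial gap is at most $Um2^b$. Once $t>\log_2(Um2^b)$, the gap is a nonnegative integer below one, and is therefore zero. Finally, $\log_2U\le kb$. □

## 4 How fast is the resulting plan?

### 4.1 DraftFlow: the main result

**Definition 3** (DraftFlow). Run Algorithm 2 to obtain $s^\star$. Then run Algorithm 1 with $\mu=s^\star/U$, generating $Y$ from $Z$ by a random walk along an acyclic optimal flow for $T(s^\star)$.

**Theorem 4** (**Main theorem**). *For all $p$, $q$ and $k$, and every ground cost $d$ with a cost graph of $m$ edges, the output of DraftFlow satisfies*

$$Y\sim q\qquad\text{and}\qquad\mathbb E\Big[\min_i d(X_i,Y)\Big]=\mathsf{OT}_k(d).$$

*The plan is computed by $O(kb+\log m)$ minimum-cost flow computations, each on $m+O(Vkb)$ edges, in deterministic total time*

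$$m^{1+o(1)}\,\mathrm{poly}(k,b).$$

*Given the drafts, $Y$ is sampled exactly in expected time $m\cdot\mathrm{poly}(k,b,\log m)$.*

*Proof.* This combines Theorems 1–3 with Fact 2. Subsection A.3 specifies the walk and checks the running time. □

**Computational complexity for specific costs.** Up to factors polynomial in $k$ and $b$, the running times are:

- $|\Omega|^{1+o(1)}$ for weighted membership;
- $n^{1+o(1)}$ for accepted length, where $n$ is the size of the prefix tree;
- $|\Omega|^{2+o(1)}$ for an arbitrary cost matrix on tokens.

Compared with Theorems 1–3 of Ahn et al. [2023], the optimum is taken over all couplings and the ground cost is arbitrary. The bound on the number of rounds also changes from $k|\Omega|$ to $O(kb+\log m)$.

### 4.2 Comparison with other solvers

The transport program in Definition 1 has $V^k|\Omega_q|$ variables. Polynomial time is nevertheless within reach of known tools. One can apply the ellipsoid method to (1), or use the quadratic-size description of $\mathcal B$ that follows from Alaei et al. [2012]. The contribution of Theorem 4 is the almost-linear dependence on $m$.

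The closest techniques come from submodular minimization.

- Concave functions of cardinality have exact cut representations, in general of quadratic size [Kohli et al., 2009]. Veldt et al. [2021] give sparser ones with relative error $\varepsilon$, whose size grows polynomially in $1/\varepsilon$.
- Axiotis et al. [2021] repeatedly approximate a shifted base polytope by graph cuts and call a flow solver. Algorithm 2 follows this pattern. Their approximation applies to any submodular function, but on $V$ elements it has $O(V^2)$ edges and loses a factor $O(V^2)$. For our polytope, Theorem 2 uses $O(Vkb)$ edges and loses a factor of two.
- We encode the threshold by a chain of nodes, as in Ishikawa [2003].

### 4.3 The two-token example (Example 1) revisited

List the sequences as $00,01,10,11$. Here $N=8$, $U=64$ and $s^{(0)}=(16,16,16,16)$. The demands are $(8,24,8,24)$, so $T(s^{(0)})=16$.

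By formula (6) below, the cut bound in $R_{s^{(0)}}$ is $8$ for sets of size one or three, and $14$ for sets of size two. So $z=(7,-7,7,-7)$ is feasible, and the first round brings $T$ down to $2$. The resulting plan has cost $1/32$, already below the $1/8$ of Example 1. By (3) and integrality, the cost is zero after at most two more rounds.

## 5 Limitations

The results are theoretical, and we report no experiments. The solver in Fact 2 is not currently practical, although Algorithm 2 works with any exact integral flow solver. For accepted length, the input includes $q$ on the whole prefix tree. With long drafts the method is therefore a way to compute the benchmark against which cheaper rules are measured. We do not obtain the same running time for non-identical drafts under general costs.

## A Deferred proofs

### A.1 Proof of Theorem 1

**The distribution of $Z$.** Fix $j\in\{1,\dots,V\}$. For $0\le l<j\le r\le V$, put $\lambda:=(P_j-P_l)/(P_r-P_l)$ and

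$$C_{l,r}:=(1-\lambda)P_l^k+\lambda P_r^k,\qquad A_{l,r}(w):=(1-\lambda)M_l+\lambda M_r-wC_{l,r}.$$

When $W=w$, the number $A_{l,r}(w)$ is the height at $P_j$ of the chord between points $l$ and $r$. The height of the lower hull at $P_j$ is thus

$$L(w):=\min_{l<j\le r}A_{l,r}(w).$$

The minimum is attained by the endpoints of the block containing $j$.

Condition on $W=w$, and let that block be $\{l+1,\dots,r\}$. We have $Z\le l$ exactly when all drafts are at most $l$, which has probability $P_l^k$. The block itself is chosen with probability $P_r^k-P_l^k$. Given the block of every draft, the earliest draft in the chosen block has distribution $p$ conditioned on that block. Therefore

$$\mathbb P(Z\le j\mid W=w)=P_l^k+\lambda(P_r^k-P_l^k)=C_{l,r}.$$

The function $L$ is a minimum of finitely many affine functions. Except at finitely many $w$, its derivative is the slope of any function attaining the minimum. Hence $L'(w)=-\mathbb P(Z\le j\mid W=w)$ at all other $w$, and integration gives

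$$\mathbb P(Z\le j)=L(0)-L(1).$$

At $w=0$, the successive slopes $\mu(i)/p(i)$ are nondecreasing, so $L(0)=M_j$. At $w=1$, all heights $M_i-P_i^k$ are nonnegative because $\mu\in\mathcal B$, and the first and last are zero. So $L(1)=0$. Thus $\mathbb P(Z\le j)=M_j$ for all $j$, which means $Z\sim\mu$.

**Optimality.** Since $Z$ is a draft, Algorithm 1 has cost at most $\mathbb E_\gamma d(Z,Y)$. Conversely, take any $\pi\in\Pi(p^{\otimes k},q)$, and let $Z'$ be the earliest draft minimizing $d(\cdot,Y)$. The distribution of $Z'$ lies in $\mathcal B$, and the cost of $\pi$ equals $\mathbb E\,d(Z',Y)$. These two observations prove (1) and the last claim. □

### A.2 Proof of Theorem 2

Fix an integral $s\in B$, and note that $1\le s_x\le U$ for every $x$. Define the slack

$$\sigma(H):=s(H)-\Phi(a(H))\ge0.$$

By the definition of $B$,

$$s-z\in B\iff z(\Omega_p)=0\ \text{ and }\ z(H)\le\sigma(H)\ \text{ for all }H.\tag{4}$$

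Throughout, $h$ ranges over $\{0,1,\dots,U\}$.

**Step 1: a formula with nonnegative terms.** Let

$$\Phi^*(h):=\max_{n\in\{0,\dots,N\}}\big(hn-\Phi(n)\big).$$

The increments of $\Phi$ are nondecreasing integers in $[0,U]$. So each $n\ge1$ attains this maximum at $h=\Phi(n)-\Phi(n-1)$, and $n=0$ attains it at $h=0$. It follows that $-\Phi(n)=\min_h(\Phi^*(h)-hn)$, and therefore

$$\sigma(H)=\min_h\Big\{\Phi^*(h)+\sum_{x\in H}(s_x-ha_x)\Big\}.$$

Define

$$E(h):=\Phi^*(h)-\sum_{x\in\Omega_p}(ha_x-s_x)_+.$$

Using $t=t_+-(-t)_+$, we obtain

$$\boxed{\ \sigma(H)=\min_h\Big\{E(h)+\sum_{x\in H}(s_x-ha_x)_++\sum_{x\notin H}(ha_x-s_x)_+\Big\}.\ }\tag{5}$$

The integer $E(h)$ is nonnegative. Indeed, with $H_h:=\{x:ha_x>s_x\}$,

$$E(h)=\Phi^*(h)-h\,a(H_h)+s(H_h)\ge\sigma(H_h)\ge0.$$

Also $E(h)\le\Phi^*(h)\le UN$.

The function $E$ vanishes at both ends of its range. First, $E(0)=\Phi^*(0)=0$. Second, $\Phi^*(U)=UN-U$ and $\sum_x(Ua_x-s_x)_+=UN-U$, so $E(U)=0$.

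**Step 2: rounding.** For an integer $t\ge1$, let $\langle t\rangle$ be the largest number in $\{1,2,4,\dots\}$ not exceeding $t$. For $t\le0$, let $\langle t\rangle:=0$. Then $t_+/2\le\langle t\rangle\le t_+$. Put

$$f_x(h):=\langle s_x-ha_x\rangle,\qquad g_x(h):=\langle ha_x-s_x\rangle,$$

and

$$\tilde\sigma(H):=\min_h\Big\{E(h)+\sum_{x\in H}f_x(h)+\sum_{x\notin H}g_x(h)\Big\}.\tag{6}$$

Since $E\ge0$, comparing (5) and (6) term by term gives

$$\tfrac12\sigma(H)\le\tilde\sigma(H)\le\sigma(H)\qquad\text{for all }H.\tag{7}$$

Each $f_x$ is nonincreasing, with $f_x(0)>0=f_x(U)$. Each $g_x$ is nondecreasing, with $g_x(0)=0$. Their nonzero values are powers of two at most $UN$, so each function changes value at most $1+(k+1)b$ times.

**Step 3: the network.** Let $h_1<\dots<h_J$ be the integers $h\ge1$ at which some $f_x$ or $g_x$ differs from its value at $h-1$. Then $J\ge1$ and $J=O(Vkb)$. Set $h_0:=0$ and $h_{J+1}:=U+1$. For $0\le j\le J$, let

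$$I_j:=\{h_j,\dots,h_{j+1}-1\},\qquad E_j:=\min_{h\in I_j}E(h).$$

All $f_x$ and $g_x$ are constant on each $I_j$. By Step 1, $E_0=E_J=0$.

The network $R_s$ has auxiliary nodes $v_1,\dots,v_J$ and the following edges. Edges of capacity zero are omitted, which leaves $O(Vkb)$ edges.

| Edge | Range | Capacity |
|---|---|---|
| $v_j\to v_{j+1}$ | $1\le j<J$ | $E_j$ |
| $v_{j+1}\to v_j$ | $1\le j<J$ | $\infty$ |
| $x\to v_j$ | $x\in\Omega_p,\ 1\le j\le J$ | $f_x(h_{j-1})-f_x(h_j)$ |
| $v_j\to x$ | $x\in\Omega_p,\ 1\le j\le J$ | $g_x(h_j)-g_x(h_{j-1})$ |

Consider a node set whose intersection with $\Omega_p$ is $H$. The capacity leaving it is finite exactly when its auxiliary nodes form a prefix $\{v_1,\dots,v_j\}$, with $0\le j\le J$. In that case there are three contributions.

- The chain contributes $E_j$. This also holds for $j=0$ and $j=J$, where no chain edge is cut and $E_j=0$.
- Each $x\in H$ contributes $\sum_{i>j}(f_x(h_{i-1})-f_x(h_i))=f_x(h_j)$, because $f_x(h_J)=f_x(U)=0$.
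- Each $x\notin H$ contributes $\sum_{i\le j}(g_x(h_i)-g_x(h_{i-1}))=g_x(h_j)$, because $g_x(0)=0$.

Minimizing the total over $j$ gives exactly $\tilde\sigma(H)$. By Fact 1,

$$\mathcal Z_s=\{z:\ z(\Omega_p)=0,\ \ z(H)\le\tilde\sigma(H)\ \text{ for all }H\}.$$

Claim (i) now follows from (4) and the upper bound in (7). For claim (ii), let $s'\in B$. The vector $(s-s')/2$ has sum zero, and for every $H$,

$$\tfrac12\big(s(H)-s'(H)\big)\le\tfrac12\sigma(H)\le\tilde\sigma(H).$$

**Step 4: construction time.** The function $f_x$ first drops below $2^i\le s_x$ at $h=\lfloor(s_x-2^i)/a_x\rfloor+1$. The function $g_x$ first reaches at least $2^i$ at $h=\lceil(s_x+2^i)/a_x\rceil$, provided this is at most $U$. Listing and sorting these $O(Vkb)$ numbers gives the $h_j$'s and all edges incident to $\Omega_p$.

On $I_j$, the set $H_h=\{x:g_x(h)>0\}$ is constant. One sweep computes $a(H_h)$ and $s(H_h)$ for all intervals. On each interval, $E$ is $\Phi^*$ plus a known affine function, so it is convex and binary search finds $E_j$. Each value $\Phi^*(h)$ is itself found by binary search, since $hn-\Phi(n)$ is concave in $n$.

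All numbers have $O(kb)$ bits, and $V\le N\le2^b$. The total time is $V\cdot\mathrm{poly}(k,b)$. □

### A.3 Proof of Theorem 4

**Computing $s^\star$.** All costs are nonnegative, so each flow problem has an acyclic optimal solution. Such a solution sends at most $U$ along any edge. We may therefore replace infinite capacities by $U$. Theorems 2 and 3 and Fact 2 then give the stated number of flow computations and the time bound.

**An acyclic optimal flow.** Let $n\le2m$ be the number of nodes of $G$. Solve the flow problem for $s^\star$ once more, with each edge length $d_e$ replaced by $(n+1)d_e+1$. The new lengths are positive, so the resulting integral flow $\varphi$ is acyclic.

This flow is also optimal for the original lengths. Otherwise its residual graph would contain a simple cycle of original cost at most $-1$. That cycle would have new cost at most $-(n+1)+n<0$, a contradiction.

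**The walk.** For a node $v$, let $\theta(v)$ be its supply plus its inflow under $\varphi$. This equals its demand plus its outflow. Start the walk at $Z$. At node $v$, take an outgoing edge $e$ with probability $\varphi_e/\theta(v)$, and stop with the remaining probability. Let $Y$ be the node where the walk stops.

By Theorem 1, $Z$ has distribution $s^\star/U$. Induction in topological order shows that the walk visits $v$ with probability $\theta(v)/U$ and uses $e$ with probability $\varphi_e/U$. Hence it stops at $y$ with probability $q(y)$, and its expected length is $T^\star/U=\mathsf{OT}_k(d)$.

The length of the walk is at least $d(Z,Y)\ge\min_id(X_i,Y)$. So the plan is a coupling of cost at most $\mathsf{OT}_k(d)$, and it is optimal.

**Exact sampling.** A rational coin can be simulated exactly from fair coins, in expected time polynomial in its bit length. The walk examines each edge at most once, so it needs $O(m)$ coins with $O(kb)$-bit biases.

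It remains to handle the real variable $W$. After sorting, a left-to-right scan computes the hull with $O(V)$ orientation tests. Each test either does not depend on $W$ or compares $W$ with a rational number of $O(kb)$ bits. Given the earlier answers, $W$ is uniform on an interval with endpoints of that size. Each test can thus be answered by one rational coin, without generating $W$. The expected total time is $m\cdot\mathrm{poly}(k,b,\log m)$. □

### A.4 Proof of Proposition 1

We recall $\mathsf{STr}_k$ from Ahn et al. [2023, Section 4]. Let $\beta_\alpha:=\sum_x\min\{p(x),\alpha q(x)\}$, and let $\alpha$ be the unique positive solution of $1-(1-\beta_\alpha)^k=\beta_\alpha/\alpha$. The plan uses $\alpha_i\equiv\alpha$ and $\Omega_i\equiv\Omega_\star:=\{x:p(x)\ge\alpha q(x)\}$. Its acceptance probability is

$$A=\beta_\alpha/\alpha=q(\Omega_\star)+p(\Omega_\star^c)/\alpha.$$

The other two plans accept at least as often, by their Theorem 3. They also use only sets $\Omega_i\subseteq\Omega_\star$. It suffices to turn any instance into instances on which their ratio is, in the limit, no larger than the original ratio of $\mathsf{STr}_k$.

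If $\Omega_\star=\Omega$, then $A=1$ and there is nothing to prove. Otherwise choose $x\notin\Omega_\star$ and split off from it a new token $x'$ with

$$p(x')=\varepsilon,\qquad q(x')=\varepsilon(1/\alpha+\varepsilon).$$

For small $\varepsilon$, both parts satisfy $p<\alpha q$. Hence $\beta_\alpha$, $\alpha$, $\Omega_\star$ and $A$ are unchanged.

Consider any valid sequential plan for the new instance with all $\Omega_i\subseteq\Omega_\star$, and let $\tau$ be its expected number of tests. It accepts each $y\notin\Omega_\star$ with total probability $\tau p(y)$. Validity at $x'$ forces $\tau\le1/\alpha+\varepsilon$. Its acceptance probability is therefore at most

$$q(\Omega_\star)+\tau p(\Omega_\star^c)\le A+\varepsilon.$$

Finally, take an optimal coupling for the original instance and split each occurrence of $x$ independently, in the proportions given by $p$ for drafts and by $q$ for the output. A match is lost only if a draft or the output becomes $x'$. So the optimal acceptance probability falls by at most $k\varepsilon+q(x')$. Letting $\varepsilon\to0$ completes the proof. □
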